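# Disjunctive Defaults and Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether default reasoning on the second level of the polynomial hierarchy can require three exponentials in the treewidth. We answer this question for disjunctive default logic, where deciding whether a theory has a consistent extension (DExt) is $\Sigma_2^p$-complete, just as in Reiter's logic. For theories whose semi-primal graph has treewidth $k$, we give a dynamic programming algorithm that decides DExt in time $2^{O(k\cdot 2^{2^k})}$ times the input size. It also counts the extensions and, after preprocessing, enumerates them with linear delay. Under the Exponential Time Hypothesis (ETH), no algorithm decides DExt in time $2^{2^{2^{k-1}}}$ times a polynomial. Under the almost-everywhere form of ETH, our exponent $k\cdot 2^{2^k}$ is optimal up to a constant factor. Under ETH, three exponentials remain necessary when every default has at most three variables, and also for reasoning with the minimal closed sets of an ordinary default theory.

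## 1 Introduction

In Reiter's *default logic* [18], a default $\frac{p:j}{c}$ lets an agent who knows $p$, and cannot refute $j$, conclude $c$. *Disjunctive default logic*, due to Gelfond, Lifschitz, Przymusińska, and Truszczyński [8], allows a list $c_1\mid\dots\mid c_s$ of alternative conclusions. The agent must then come to know one of them, which is stronger than knowing $c_1\vee\dots\vee c_s$. The possible states of knowledge, called extensions, are required to be minimal. We consider the problems of deciding whether a disjunctive default theory has a consistent extension (DExt), of counting these extensions (#DExt), and of listing them (EnumDExt). Classical complexity does not separate the two logics: extension existence is $\Sigma_2^p$-complete in both [4, 9].

Extension existence in Reiter's logic is fixed-parameter tractable for treewidth [17]. Fichte, Hecher, and Schindler [6] gave an explicit algorithm that runs in time $O(2^{2^{2^{k+4}}}\cdot n)$, where $n$ and $k$ are the size and the treewidth of the *semi-primal graph* of the theory. They suggested that it extends to disjunctive defaults, and they asked whether the bound can be improved.

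Three exponentials are more than one expects on the second level. Under the Exponential Time Hypothesis (ETH), quantified Boolean formulas (QBFs) with $\ell$ quantifier blocks need a tower of height $\ell$ in the treewidth, and this height suffices [3, 5, 14]. Accordingly, two exponentials are optimal for disjunctive logic programs [10, 12] and for several other reasoning problems on the second level [13]. The triple-exponential lower bound of Marx and Mitsou [16] concerns a $\Sigma_3^p$-complete problem. Foucaud et al. [7] showed that the pattern can fail on the first level, where some NP-complete problems need two exponentials. For disjunctive default logic, the best lower bound we know of is the double-exponential one inherited from logic programs. This leads to our question:

> *Is there a form of default reasoning that stays in $\Sigma_2^p$ and yet needs the third exponential? If so, what exactly is its running time?*

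*Contributions.* Let $\mathrm{tow}(k):=2^{2^{2^k}}$, and let $k$ be the semi-primal treewidth of the input theory $D$.

We solve DExt in time $2^{O(k\cdot2^{2^k})}\cdot\|D\|$, which is $O(\mathrm{tow}(k+\varepsilon)\cdot\|D\|)$ for every fixed $\varepsilon>0$. The same tables solve #DExt and EnumDExt (Theorem 1).

Our main result is a matching reduction (Theorem 2). It encodes sparse 3-CNF formulas with $\Theta(k\cdot2^{2^k})$ variables in theories of treewidth at most $k$. Hence, up to polynomial factors, ETH excludes time $\mathrm{tow}(k-1)$, and almost-everywhere ETH excludes time $2^{o(k\cdot2^{2^k})}$ (Theorem 3). To the best of our knowledge, this is the first triple-exponential lower bound in treewidth for a natural problem in $\Sigma_2^p$.

Under ETH, a triple-exponential bound also holds for defaults of constant size and for the minimal closed sets of ordinary default theories (Corollaries 1 and 2). In contrast, two exponentials suffice if only boundedly many defaults have a prerequisite (Proposition 1). Our lower bounds do not concern Reiter extensions of ordinary theories.

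## 2 Disjunctive Default Logic

Formulas are built with connectives of arity at most two. The constants $\top$ and $\bot$ contain no variables. A *disjunctive default* has the form

$$d=\frac{p: j_1,\dots,j_m}{c_1\mid\dots\mid c_s}\qquad(m,s\ge1).$$

It has the *prerequisite* $\alpha(d):=p$, the *justifications* $\beta(d):=\{j_1,\dots,j_m\}$, and the *conclusions* $\gamma(d):=\{c_1,\dots,c_s\}$. It is *ordinary* if $m=s=1$. A *theory* $D$ is a finite set of disjunctive defaults, $\|D\|$ is its total length, and $V$ is its set of variables. All formulas are over $V$. As in [6], we consider only consistent extensions and write a fact $f$ as the default $\frac{\top:\top}{f}$.

**Definition 1** ([8]). A set $E$ of formulas is an *extension* of $D$ if it is inclusion-minimal among the deductively closed sets $E'$ with the following property. For every $d\in D$, if $\alpha(d)\in E'$ and $\neg j\notin E$ for all $j\in\beta(d)$, then $\gamma(d)\cap E'\neq\emptyset$.

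For ordinary theories these are Reiter's extensions.

We work with models instead of formulas. A *model set* over $X$ is a nonempty set $M\subseteq\{0,1\}^X$. We write $M\models f$ if all members of $M$ satisfy $f$, and $M[Y]$ for the set of restrictions of its members to $Y\subseteq X$.

**Definition 2.** A pair $(M,M')$ of model sets over $V$ *satisfies* a default $d$ if at least one of the following holds:

- (p) $M'\not\models\alpha(d)$;
- (j) $M\models\neg j$ for some $j\in\beta(d)$;
- (c) $M'\models c$ for some $c\in\gamma(d)$.

The pair satisfies $D$ if it satisfies every $d\in D$. A *counter-witness* for $M$ is a model set $M'\supsetneq M$ such that $(M,M')$ satisfies $D$. The set $M$ is *stable* if $(M,M)$ satisfies $D$ and $M$ has no counter-witness.

Taking models is an inclusion-reversing bijection between consistent deductively closed sets and model sets. It turns Definition 1 into Definition 2. So consistent extensions correspond one-to-one to stable model sets.

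**Example 1.** Let $D_1$ consist of $d_1=\frac{\top:\top}{a\mid b}$ and $d_2=\frac{a:\top}{b}$. For $M=\mathrm{Mod}(a\wedge b)$, the pair $(M,M)$ satisfies $D_1$, but $\mathrm{Mod}(b)$ is a counter-witness. The only stable model set is $\mathrm{Mod}(b)$.

Statements marked with $\star$ are proved in full in the appendix.

**Lemma 1** ($\star$). *Let $q$ be the number of defaults in $D$ whose prerequisite is not $\top$.*

1. *A stable model set is the set of all models of the conclusions that it entails.*
2. *If $M$ has a counter-witness, then it has a counter-witness $M'$ with $|M'\setminus M|\le q+1$.*
3. *DExt is in $\Sigma_2^p$.*

Part 3 is known [4] and is included for completeness. By Part 1, we can output an extension by listing the conclusions that it contains. This is the output format for EnumDExt.

## 3 Dynamic Programming on TDs for Disjunctive Defaults

We follow the scheme of witnesses and counter-witnesses from [6, 12]. Here both are described by their projections to the bags. Since a single additional variable in a separator would square the exponent of the running time, we do not use nice decompositions.

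**Tree Decompositions.** A *tree decomposition (TD)* of a graph is a rooted tree $T$ with a set $\chi(t)$ of vertices, the *bag*, at each node $t$. Every vertex and every edge lies in some bag, and the nodes whose bags contain a given vertex are connected. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD. For a graph of treewidth $k$ with $n$ vertices, an optimal TD can be found in time $2^{O(k^3)}n$ [2].

We write $T_t$ for the subtree rooted at $t$. The *separator* $\mathrm{sep}(t)$ is the intersection of $\chi(t)$ with the bag of the parent of $t$. It is empty at the root.

**Graph Representations of Theories.** The *semi-primal graph* $S(D)$ has the variables and the defaults as vertices. Each default is adjacent to its variables. Two variables are adjacent if they occur in the same formula, that is, in the same prerequisite, justification, or conclusion. For ordinary theories this is the graph of [6]. The *incidence graph* keeps only the edges between defaults and variables. The *primal graph* has only the variables as vertices and joins two of them if they occur in the same default. We assume throughout that the treewidth bound $k$ is at least $1$.

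A *labeled TD* of $S(D)$ places each occurrence of a formula in a default $d$ at one node whose bag contains $d$ and the variables of the formula. We call a labeled TD of width $k$ *narrow* if every separator has at most $k$ vertices and every node has at most $k+1$ children.

**Lemma 2** ($\star$). *If $S(D)$ has treewidth $k$, then a narrow labeled TD of width $k$ with $O(\|D\|)$ nodes can be computed in time $2^{O(k^3)}\cdot\|D\|$.*

We fix such a TD and put $X_t:=\chi(t)\cap V$, $Y_t:=\mathrm{sep}(t)\cap V$, and $D_t:=\chi(t)\cap D$.

A *family below $t$* is a tuple $\mathbf M=(M_u)_{u\in T_t}$, where $M_u$ is a model set over $X_u$ and the sets at adjacent nodes have the same projection to their common variables. Every model set $M$ over $V$ yields the family $(M[X_u])_u$ below the root. Conversely, for a family $\mathbf M$ below the root, let $J(\mathbf M)$ be the set of all assignments whose restriction to $X_u$ lies in $M_u$ for every $u$. The next lemma is the classical fact that pairwise consistency implies global consistency on join trees [1].

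**Lemma 3** ($\star$). *For every family $\mathbf M$ below the root and every node $u$, we have $J(\mathbf M)[X_u]=M_u$.*

## 4 Computing Stable Model Sets

Let $M$ and $M'$ be model sets over $X_u$. We let $\mathrm{dis}_u(M,M')$ be the set of defaults $d$ for which some formula of $d$ placed at $u$ establishes (p), (j), or (c) for $(M,M')$. A pair $(\mathbf M,\mathbf M')$ of families below $t$ *discharges* $d$ if $d\in\mathrm{dis}_u(M_u,M'_u)$ for some $u\in T_t$.

The pair is *admissible* if $M_u\subseteq M'_u$ for all $u\in T_t$, and it discharges every default that occurs in a bag of $T_t$ but not in $\mathrm{sep}(t)$. Its *trace* is the triple $(P,A,e)$, where

- $P=M'_t[Y_t]$,
- $A$ is the set of discharged defaults in $\mathrm{sep}(t)$, and
- $e=0$ if $\mathbf M'=\mathbf M$, and $e=1$ otherwise.

The *row* of $\mathbf M$ is the set of traces of all admissible pairs $(\mathbf M,\mathbf M')$. We call $\mathbf M$ a *witness* if $(\mathbf M,\mathbf M)$ is admissible. In that case its row $\rho$ contains exactly one trace with $e=0$. We denote the first component of this trace by $\mathrm{pr}(\rho)$, so that $\mathrm{pr}(\rho)=M_t[Y_t]$.

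The table $\tau_t$ is to hold the rows of all witnesses below $t$. We compute the tables bottom-up by Listing 1. At the root, a row is *accepting* if it contains no trace with $e=1$.

**Listing 1:** Table algorithm at a node $t$ with children $t_1,\dots,t_l$, where $l\ge0$.

```
1  for each model set M over X_t and all rows ρ_i in τ_{t_i}
         with pr(ρ_i) = M[Y_{t_i}]  (i = 1,…,l) do
2      ρ ← ∅
3      for each model set M' ⊇ M over X_t and all (P_i,A_i,e_i) in ρ_i
             with P_i = M'[Y_{t_i}]  (i = 1,…,l) do
4          A ← dis_t(M,M') ∪ A_1 ∪ … ∪ A_l
5          e ← 1 if M' ≠ M or some e_i = 1, and e ← 0 otherwise
6          if D_t \ sep(t) ⊆ A then add (M'[Y_t], A ∩ sep(t), e) to ρ
7      if ρ contains a trace with e = 0 then
8          put ρ into τ_t and record (M,ρ_1,…,ρ_l) as an origin of ρ
```

**Example 2.** For the theory $D_1$, take a root with bag $\{a,b,d_2\}$ and a child with bag $\{a,b,d_1\}$. At the child, the row of $\mathrm{Mod}(a\wedge b)$ has three traces. Their first components are $\mathrm{Mod}(a\wedge b)$, $\mathrm{Mod}(a)$, and $\mathrm{Mod}(b)$. At the root, $d_2$ eliminates the second trace but not the third, so the resulting row is not accepting. The row of $\mathrm{Mod}(b)$ has a single trace and leads to the accepting row.

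**Theorem 1** ($\star$). *Let $k$ be the treewidth of $S(D)$, and let $f(k)=2^{O(k\cdot2^{2^k})}$.*

1. *DExt can be decided in time $f(k)\cdot\|D\|$.*
2. *#DExt can be solved with $f(k)\cdot\|D\|$ operations on integers of $O(2^k\|D\|)$ bits.*
3. *EnumDExt can be solved, without repetitions, with delay $O(\|D\|)$ after preprocessing time $f(k)\cdot\|D\|$.*

*Proof (Idea).* Stable model sets correspond to witnesses with an accepting row. A separator admits at most $2\cdot2^{2^k}$ traces, a row is a set of traces, and a node combines at most $k+1$ rows. ∎

The third exponential comes from counter-witnesses that add many assignments. By Lemma 1, these are needed only if there are many prerequisites.

**Proposition 1** ($\star$). *If at most $q$ defaults have a prerequisite other than $\top$, then Theorem 1 holds with $f(k)=2^{2^{O((q+1)k)}}$.*

## 5 Runtime Lower Bounds

A CNF formula is *sparse* if every clause has one to three literals on distinct variables and every variable occurs at most three times. By the sparsification lemma [11] and the standard bounding of occurrences [19], ETH implies that, for some $\varepsilon>0$, satisfiability of sparse formulas with $n$ variables cannot be decided in time $O(2^{\varepsilon n})$.

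This asserts hardness for infinitely many $n$. By *almost-everywhere ETH* we mean the following stronger assumption. There is an $\varepsilon>0$ such that every algorithm for this problem has, for all sufficiently large $n$, worst-case running time at least $2^{\varepsilon n}$ on sparse formulas with at most $n$ variables.

Put $N_k:=2^{2^k}$ and $n_k:=\lfloor kN_k/5000\rfloor$.

**Theorem 2.** *Given a sufficiently large $k$ and a sparse formula $F_0$ with at most $n_k$ variables, one can compute in time $N_k^{O(1)}$ a theory $D$ that has a consistent extension if and only if $F_0$ is satisfiable. Moreover, $S(D)$ and the primal graph of $D$ have treewidth at most $k$, and deleting $k+1$ variables from $S(D)$ leaves a disjoint union of stars.*

The candidate extension chooses a truth assignment, and a counter-witness points to a falsified clause. This is the saturation technique of Eiter and Gottlob [4]. Pointing to clauses through a small separator is also a known device [5, 7, 10, 14].

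What is new is the pointer. It is a *relation* over the separator, so that $k$ variables carry about $2^k$ bits. In addition, we use $k-1$ different separators of one bag at the same time, which gains the factor $k$.

**Forbidding a Projection.** For an assignment $a$ over a set $W$ of variables, let $t_a$ be the conjunction of literals that describes $a$. For a model set $A=\{a_1,\dots,a_s\}$ over $W$, define

$$\mathrm{forb}(W,A):=\frac{t_{a_1}\vee\dots\vee t_{a_s}:\top}{\neg t_{a_1}\mid\dots\mid\neg t_{a_s}}.$$

**Observation 1.** *A pair $(M,M')$ fails to satisfy $\mathrm{forb}(W,A)$ if and only if $M'[W]=A$.*

*Proof.* Condition (j) never holds, because $M$ is nonempty. Condition (p) fails exactly if $M'[W]\subseteq A$. Condition (c) fails exactly if $M'[W]\supseteq A$. ∎

So we can impose *any* condition on $M'[W]$ by including $\mathrm{forb}(W,A)$ for each $A$ that violates it. We call $W$ the *window* of the condition. If $|W|=k$, this takes fewer than $N_k$ defaults, each with $O(k2^k)$ symbols.

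**Addresses.** Let $r:=k-1$. The *hub* is the set $H:=\{y,w,z_1,\dots,z_r\}$ of $k+1$ variables. Its *faces* are the sets $H\setminus\{h\}$ for $h\in H$. Let $\mathbf 0$ be the all-false assignment over $H$, and let $Z_i:=\{z_1,\dots,z_r\}\setminus\{z_i\}$.

For distinct $i,j\in\{1,\dots,r\}$, a model set $R$ over $H$ has *type* $\{i,j\}$ if the following hold.

- **(T1)** The equation $z_i=z_j$ holds throughout $R$. For every other pair $\{a,b\}$ of distinct indices, $z_a=z_b$ fails for some member of $R$.
- **(T2)** $\mathbf 0\in R$, and no other member of $R$ makes all of $z_1,\dots,z_r$ false.
- **(T3)** $\bigl|R[H\setminus\{y\}]\bigr|\equiv i+j\pmod r$.

A *code* is a collection $\mathcal R$ that consists of $\{\mathbf 0\}$ and any number of model sets that have a type. The *address* of $R$ at $i$ is

$$\mathrm{adr}_i(R):=\{(\theta(y),\theta(w),\theta|_{Z_i}) : \theta\in R \text{ and }\theta\text{ makes some variable of }Z_i\text{ true}\}.$$

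The faces $H\setminus\{z_i\}$ and $H\setminus\{z_j\}$ each see a set of type $\{i,j\}$ without loss. The checksum (T3) lets each of them identify the other. As a result, membership in a code can be tested face by face.

**Lemma 4** ($\star$). *Let $r\ge4$ and let $\mathcal R$ be a code.*

1. *If $R$ is a model set over $H$ whose projection to each face is the projection of some member of $\mathcal R$, then $R\in\mathcal R$.*
2. *If $R\in\mathcal R$ has type $\{i,j\}$, and $R'\in\mathcal R$ satisfies $\mathrm{adr}_i(R')=\mathrm{adr}_i(R)$, then $R'=R$.*

**Lemma 5** ($\star$). *For sufficiently large $k$, there are at least $N_k/(32r)$ model sets of each type.*

**Lemma 6** ($\star$). *For sufficiently large $k$, a sparse formula with at most $n_k$ variables can be turned, in time $N_k^{O(1)}$, into an equisatisfiable CNF formula $F$ of size $O(n_k)$ with the following data. Every variable $x$ has a host $h(x)\in\{1,\dots,r\}$. Every clause has a pair $\{i,j\}$ of distinct indices that contains the hosts of all its variables. Each pair is used by at most $N_k/(32r)$ clauses. No clause contains a variable twice.*

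**The Reduction.** Let $F$ be obtained from $F_0$ by Lemma 6. By Lemma 5, we can choose pairwise distinct model sets $R_C$ for the clauses $C$ of $F$, such that the type of $R_C$ is the pair of $C$. Together with $\{\mathbf 0\}$ they form a code $\mathcal R$.

The variables of the theory are $V:=H\cup\mathrm{Vars}(F)$. We call a model set $M$ over $V$ *legal* if it meets the following conditions. In (L2) and (L3), $x$ ranges over $\mathrm{Vars}(F)$ and $i=h(x)$.

- **(L1)** The projection of $M$ to each face is the projection of a member of $\mathcal R$.
- **(L2)** Every $\theta\in M$ that makes some variable of $Z_i$ true has $\theta(x)=\theta(y)$.
- **(L3)** Some member of $M$ makes all of $Z_i$ false, and all such members give $x$ the same value $\mathrm{val}_M(x)$. Further, let
$$\mathrm{seen}_x(M):=\{(\theta(x),\theta(w),\theta|_{Z_i}) : \theta\in M\text{ and }\theta\text{ makes some variable of }Z_i\text{ true}\}.$$
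If $x$ occurs in a clause $C$ and $\mathrm{seen}_x(M)=\mathrm{adr}_i(R_C)$, then $\mathrm{val}_M(x)$ falsifies the literal of $x$ in $C$.

The windows of (L1) are the faces. The window of (L2) is $Z_i\cup\{x,y\}$, and that of (L3) is $Z_i\cup\{x,w\}$. Each window has exactly $k$ variables. Note that (L2) implies $\mathrm{seen}_x(M)=\mathrm{adr}_i(M[H])$.

Let $D_{\mathrm{leg}}$ consist of the defaults that impose (L1)–(L3) by Observation 1, and let

$$D:=D_{\mathrm{leg}}\cup\Bigl\{\tfrac{\top:h}{\bot} : h\in H\Bigr\}.$$

*Proof of Theorem 2.* A pair $(M,M')$ satisfies $\frac{\top:h}{\bot}$ exactly if $M\models\neg h$. Hence it satisfies $D$ exactly if $M[H]=\{\mathbf 0\}$ and $M'$ is legal.

By (L3), a legal set $M$ with $M[H]=\{\mathbf 0\}$ is a singleton $M_\sigma:=\{\mathbf 0\cup\sigma\}$ for an assignment $\sigma$ over $\mathrm{Vars}(F)$. Conversely, every $M_\sigma$ is legal, because $\mathrm{seen}_x(M_\sigma)$ is empty and no $\mathrm{adr}_i(R_C)$ is empty. It therefore suffices to show that $M_\sigma$ has a legal proper superset if and only if $\sigma$ falsifies a clause.

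Let $M'\supsetneq M_\sigma$ be legal. Since $\mathbf 0\cup\sigma\in M'$, we have $\mathrm{val}_{M'}=\sigma$. By (L1) and Lemma 4(1), $M'[H]\in\mathcal R$. As $M'$ is not a singleton, $M'[H]\ne\{\mathbf 0\}$, so $M'[H]=R_C$ for some clause $C$. For every variable $x$ of $C$, (L2) gives $\mathrm{seen}_x(M')=\mathrm{adr}_{h(x)}(R_C)$. By (L3), $\sigma$ falsifies every literal of $C$.

Now suppose that $\sigma$ falsifies $C$. Extend each $\theta\in R_C$ to $V$ by

$$\theta(x):=\begin{cases}\sigma(x)&\text{if }\theta\text{ makes all of }Z_{h(x)}\text{ false},\\ \theta(y)&\text{otherwise.}\end{cases}$$

Let $M'$ be the set of these assignments. Then $M'\supsetneq M_\sigma$ and $M'[H]=R_C$. Conditions (L1), (L2), and the first part of (L3) hold, with $\mathrm{val}_{M'}=\sigma$.

For the second part of (L3), let $x$ occur in a clause $C'$, let $i=h(x)$, and assume $\mathrm{seen}_x(M')=\mathrm{adr}_i(R_{C'})$. Then $\mathrm{adr}_i(R_C)=\mathrm{adr}_i(R_{C'})$, and $i$ belongs to the type of $R_{C'}$. Lemma 4(2) gives $C'=C$, so $\sigma(x)$ falsifies the literal of $x$ in $C'$. Thus $M'$ is legal.

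To bound the width, start with the bag $H$. For each variable $x$ of $F$, attach the bag $(H\setminus\{z_{h(x)}\})\cup\{x\}$, which contains both windows of $x$. These bags form a TD of the primal graph of width $k$. Each default $d$ has at most $k$ variables, all in one bag. Attaching $\mathrm{Vars}(d)\cup\{d\}$ to that bag yields a TD of $S(D)$ of width $k$. After deleting $H$, every default has at most one neighbor, and no two variables are adjacent.

Finally, there are $O(n_k)$ windows, each with fewer than $N_k$ model sets. The sets of each type can be found by exhaustive search among $N_k$ candidates. So the construction takes time $N_k^{O(1)}$. ∎

**Theorem 3.** *Let $k$ denote the treewidth of $S(D)$.*

1. *Under ETH, DExt cannot be decided in time $2^{o(k\cdot2^{2^{k-1}})}\cdot\|D\|^{O(1)}$. In particular, it cannot be decided in time $\mathrm{tow}(k-1)\cdot\|D\|^{O(1)}$.*
2. *Under almost-everywhere ETH, DExt cannot be decided in time $2^{o(k\cdot2^{2^k})}\cdot\|D\|^{O(1)}$. In particular, it cannot be decided in time $\mathrm{tow}(k)\cdot\|D\|^{O(1)}$.*

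*Proof.* We may assume that the time bounds are nondecreasing in $k$. Given a sparse formula with $n$ variables, $n$ large, apply Theorem 2 with the least $k$ such that $n\le n_k$. Then $n>n_{k-1}$, so $kN_{k-1}=O(n)$ and $N_k=N_{k-1}^2=O(n^2)$. Hence the reduction runs in polynomial time.

An algorithm as in Part 1 would decide the formula in time $2^{o(n)}$, contradicting ETH. An algorithm as in Part 2 would decide all sparse formulas with at most $n_k$ variables in time $2^{o(n_k)}$, as $k\to\infty$. This contradicts almost-everywhere ETH at the sizes $n_k$. ∎

The two parts differ only because $n_k$ is roughly the square of $n_{k-1}$, and ETH alone allows the hard sizes to lie between them.

**Small Defaults.** The defaults $\mathrm{forb}(W,A)$ are long, but this is not the source of hardness. Call a default *elementary* if it has one of the forms

$$\frac{\top:\top}{\text{a clause with at most three literals}},\qquad \frac{a:b}{c},\qquad \frac{a:\top}{c\mid c'},$$

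where $a,c,c'$ are variables and $b$ is a variable or $\top$.

**Lemma 7** ($\star$). *Suppose that the primal graph of $D$ has treewidth at most $k$, and that every default has at most $k$ variables and a single justification, which is a variable or $\top$. Then one can compute in polynomial time a theory $D^+$ of elementary defaults whose semi-primal and primal graphs have treewidth at most $k+2$. Projection to $V$ is a bijection from the stable model sets of $D^+$ to those of $D$. If all justifications in $D$ are $\top$, the same holds for $D^+$.*

**Corollary 1.** *Assume ETH.*

1. *On theories of elementary defaults, DExt cannot be decided in time $\mathrm{tow}(k-3)\cdot\|D\|^{O(1)}$, where $k$ is the treewidth of the semi-primal, the primal, or the incidence graph.*
2. *DExt cannot be decided in time $\mathrm{tow}(k-4)\cdot\|D\|^{O(1)}$, where $k$ is the feedback vertex number or the treedepth of $S(D)$.*
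3. *No polynomial-time reduction from DExt to QBFs with two quantifier blocks maps semi-primal treewidth $k$ to primal treewidth $o(2^k)$.*

*Proof.* For Part 1, apply Lemma 7 to the theory of Theorem 2 and argue as in Theorem 3(1). The incidence graph is a subgraph of the semi-primal graph. For Part 2, the theory of Theorem 2 has feedback vertex number at most $k+1$ and treedepth at most $k+3$. For Part 3, such QBFs of primal treewidth $w$ can be evaluated in time $2^{2^{O(w)}}$ times a polynomial [3]. For $w=o(2^k)$, this is below $\mathrm{tow}(k-1)$ for large $k$. ∎

Polynomial-time reductions to these QBFs exist, since DExt is in $\Sigma_2^p$. By Part 3, none of them can keep the treewidth linear, as the encodings in [13] do for other problems on the second level.

**Ordinary Default Theories.** A deductively closed set $E$ is *closed under* an ordinary default $\frac{p:j}{c}$ if $p\in E$ and $\neg j\notin E$ imply $c\in E$. The minimal sets closed under a theory form a classical relaxation of Reiter's extensions, cf. Marek and Truszczyński [15]. The problem MinSet asks, for an ordinary theory $D$ and a set $Q$ of literals over its variables, whether some consistent minimal set closed under $D$ contains $Q$.

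**Corollary 2** ($\star$). *MinSet is in $\Sigma_2^p$ and can be decided in time $2^{O(k\cdot2^{2^k})}\cdot\|D\|$, where $k$ is the treewidth of $S(D)$. Under ETH, it cannot be decided in time $\mathrm{tow}(k-3)\cdot\|D\|^{O(1)}$, even if every default has at most three variables.*

## 6 Conclusion

Disjunctive default logic belongs to the second level of the polynomial hierarchy, but under ETH its dependence on treewidth is that of QBFs on the third level. Under almost-everywhere ETH, the optimal dependence on the semi-primal treewidth is $2^{\Theta(k\cdot2^{2^k})}$. The reason is that a disjunctive default can test an entire set of assignments for equality. The minimality check then quantifies over relations on a separator instead of single assignments.

Two questions remain. First, we do not know whether Theorem 3(2) follows from ETH alone. Second, for elementary defaults our bounds under ETH place the top of the tower between $k-3$ and $k+\varepsilon$, and the exact value is open.

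## Appendix A Properties of Stable Model Sets and Decompositions

*Proof of Lemma 1.* (1) Let $M$ be stable, and let $M'\supseteq M$ be the set of all models of the conclusions entailed by $M$. Each of (p), (j), (c) that holds for $(M,M)$ also holds for $(M,M')$. Stability gives $M'=M$.

(2) Let $M''$ be a counter-witness. Form $M'$ by adding to $M$ one member of $M''\setminus M$ and, for each default $d$ with $M''\not\models\alpha(d)$, one member of $M''$ that falsifies $\alpha(d)$. This adds at most $q+1$ assignments. Condition (p) is preserved by construction, (j) is unchanged, and (c) passes to subsets.

(3) Guess a set of conclusions and let $M$ be its set of models. With an NP oracle, check that $M\ne\emptyset$, and determine for each formula $f$ of $D$ whether $M\models f$ and whether $M\models\neg f$. This decides whether $(M,M)$ satisfies $D$. Given these answers, the existence of a counter-witness as in Part 2 is one more NP query, which guesses the added assignments. By Part 1, every stable set is among those guessed. ∎

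*Proof of Lemma 2.* Compute an optimal TD by [2]. Contract tree edges until no bag is contained in an adjacent bag, which leaves at most as many nodes as $S(D)$ has vertices. For each child $c$ of a node $t$, pick a vertex $v(c)\in\chi(t)\setminus\chi(c)$.

For each $v\in\chi(t)$, let $c_1,\dots,c_l$ be the children of $t$ with $v(c_i)=v$. Detach them, and attach to $t$ a path of new nodes $u_1,\dots,u_l$ with bag $\chi(t)\setminus\{v\}$. Make $c_i$ a child of $u_i$. The result is a TD with at most twice as many nodes. Every separator is contained in some set $\chi(t)\setminus\{v\}$. Old nodes have at most $k+1$ children, and new nodes have at most two.

The variables of a formula together with its default form a clique. Take the topmost node of each vertex of this clique. The deepest of these nodes contains the whole clique, and we place the formula there. Apart from the first step, everything takes time $k^{O(1)}\|D\|$. ∎

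*Proof of Lemma 3.* The inclusion $\subseteq$ holds by definition. Let $a\in M_u$, and traverse $T$ starting from $u$. On moving to a neighbor $u'$, choose a member of $M_{u'}$ that agrees with the previous choice on the common variables. One exists because the projections coincide. The nodes containing a given variable are connected, so all choices are compatible. Their union is a member of $J(\mathbf M)$ that extends $a$. ∎

## Appendix B Proof of Correctness

**Lemma 8.** *The map $M\mapsto(M[X_u])_u$ is a bijection from the stable model sets to the witnesses below the root that have an accepting row.*

*Proof.* Every formula is placed at a node that contains its variables. So a pair $(M,M')$ with $M\subseteq M'$ satisfies $D$ exactly if the pair of its families is admissible at the root.

Let $M$ be stable, with family $\mathbf M$. Then $\mathbf M$ is a witness. The set $J(\mathbf M)\supseteq M$ has the same family as $M$. Hence $(M,J(\mathbf M))$ satisfies $D$, and stability gives $M=J(\mathbf M)$. In particular, the map is injective. If $(\mathbf M,\mathbf M')$ were admissible with $\mathbf M'\ne\mathbf M$, then $J(\mathbf M')$ would be a counter-witness by Lemma 3. So the row of $\mathbf M$ is accepting.

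Conversely, let $\mathbf M$ be a witness with an accepting row, and put $M:=J(\mathbf M)$. By Lemma 3, $M$ has family $\mathbf M$, so $(M,M)$ satisfies $D$. Let $M'\supseteq M$ be such that $(M,M')$ satisfies $D$. Its family forms an admissible pair with $\mathbf M$, and hence equals $\mathbf M$. Thus $M'\subseteq J(\mathbf M)=M$, and $M$ is stable. ∎

**Lemma 9.** *The table $\tau_t$ consists of the rows of the witnesses below $t$. The witnesses with row $\rho$ correspond bijectively to the choices of an origin $(M,\rho_1,\dots,\rho_l)$ of $\rho$ together with, for each $i$, a witness below $t_i$ with row $\rho_i$.*

*Proof.* We use induction on $t$; leaves are the case $l=0$. A family $\mathbf M$ below $t$ is the same as a model set $M$ over $X_t$ together with families $\mathbf M_i$ below the children that agree with $M$ on $Y_{t_i}$. Decompose a second family $\mathbf M'$ in the same way into $M'$ and $\mathbf M'_i$.

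Consider a default that occurs in a bag of $T_t$. If it is not in $\chi(t)$, then it occurs below exactly one child $t_i$, it is not in $\mathrm{sep}(t_i)$, and all its formulas are placed in $T_{t_i}$. If it is in $\chi(t)$, then it is discharged exactly if it lies in $\mathrm{dis}_t(M,M')$ or is discharged below some child $t_i$. In the latter case it lies in $\mathrm{sep}(t_i)$, so the trace at $t_i$ records it.

Therefore $(\mathbf M,\mathbf M')$ is admissible exactly if $M\subseteq M'$, all pairs $(\mathbf M_i,\mathbf M'_i)$ are admissible, and their traces pass the test in Line 6. Its trace is then the one added in Line 6.

In particular, if $\mathbf M$ is a witness, so is every $\mathbf M_i$. Suppose that the $\mathbf M_i$ are witnesses with rows $\rho_i$. Agreement with $M$ is then the condition in Line 1. For fixed $M'$, the families $\mathbf M'_i$ can be chosen independently, subject only to the condition in Line 3. So Lines 2–6 compute the row of $\mathbf M$, and Line 7 tests whether $\mathbf M$ is a witness. Both claims follow. ∎

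## Appendix C Proof of Runtime Guarantees

*Proof of Theorem 1.* By Lemmas 8 and 9, $D$ has a consistent extension exactly if the root table contains an accepting row. There is only one possible accepting row, because the root has an empty separator.

Write $N:=N_k$. If a separator has $a$ variables and $b$ defaults, then $a+b\le k$, and so $2^a+b\le2^k$. It thus admits at most $2^{2^a}\cdot2^b\cdot2\le2N$ traces and at most $4^N$ rows. A bag admits at most $2^{2^{k+1}}=N^2$ model sets.

Line 1 therefore has at most $N^2\cdot4^{(k+1)N}$ iterations. For each of them, Line 3 has at most $N^2(2N)^{k+1}$ iterations. Each iteration takes time $N^{O(1)}$ times one plus the length of the formulas placed at $t$. Summing over all nodes gives $2^{O(kN)}\|D\|$, which also covers Lemma 2. This proves Part 1.

For Part 2, let $\mathrm{cnt}(\rho)$ be the sum of $\prod_i\mathrm{cnt}(\rho_i)$ over all origins of $\rho$. By Lemma 9, this is the number of witnesses with row $\rho$. It is at most $N^{O(\|D\|)}$, and for the accepting row it is the number of consistent extensions.

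For Part 3, store the origins of each row in a list. With each origin $(M,\dots)$, store the conclusions placed at that node that $M$ entails. By Lemma 9, a witness with the accepting row is uniquely described by one origin per node, where the origin at a node prescribes the rows of its children. Every stored row has an origin, so every partial choice made top-down can be completed.

We list these descriptions lexicographically along a pre-order of $T$. To advance, find the last node whose origin has a successor in its list and take that successor. Then reset all later nodes, in order, to the first origin of their prescribed row. This step and the output of the stored conclusions take time $O(\|D\|)$. ∎

*Proof of Proposition 1.* Add to the definition of admissibility the requirement that $|M'_u\setminus M_u|\le q+1$ for all $u$, and impose it in Line 3. The proof of Lemma 9 is unchanged. Lemma 8 remains true, because by Lemma 1(2) it suffices to exclude counter-witnesses that add at most $q+1$ assignments, and their families meet the new requirement.

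There are at most $N_k$ choices for $\mathrm{pr}(\rho)$. The first component of every trace in $\rho$ arises from $\mathrm{pr}(\rho)$ by adding at most $q+1$ assignments. So, once $\mathrm{pr}(\rho)$ is fixed, at most $(2^k+1)^{q+1}\cdot2^{k+1}$ traces are possible. Each table thus has $2^{2^{O((q+1)k)}}$ rows, and the analysis above gives the claimed bound. ∎

## Appendix D Proofs for the Lower Bounds

*Proof of Lemma 4.* We first prove the following claim.

*Claim. If a model set $R$ over $H$ satisfies (T1) and (T3) for $\{i,j\}$, and $R'\in\mathcal R$ has the same projection to $H\setminus\{z_i\}$ as $R$, then $R=R'$.*

By (T1), no equation $z_a=z_b$ with distinct $a,b\ne i$ holds throughout $R$. So none holds throughout $R'$. Hence $R'\ne\{\mathbf 0\}$, and $R'$ has a type of the form $\{i,j'\}$. The variable $z_i$ is a copy of $z_j$ in $R$ and a copy of $z_{j'}$ in $R'$. Therefore

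$$\bigl|R[H\setminus\{y\}]\bigr|=\bigl|R[H\setminus\{y,z_i\}]\bigr|=\bigl|R'[H\setminus\{y,z_i\}]\bigr|=\bigl|R'[H\setminus\{y\}]\bigr|.$$

By (T3), $i+j\equiv i+j'\pmod r$, so $j=j'$. Both sets are obtained from their common projection by setting $z_i:=z_j$. This proves the claim.

(1) Let $R^*\in\mathcal R$ have the same projection to $H\setminus\{y\}$ as $R$. Suppose that $R^*$ has type $\{i,j\}$. Conditions (T1) and (T3) depend only on this projection, so $R$ satisfies them. The claim, applied to the face $H\setminus\{z_i\}$, gives $R\in\mathcal R$.

Otherwise $R^*=\{\mathbf 0\}$, and all variables other than $y$ are false throughout $R$. Take a member of $\mathcal R$ with the same projection to $H\setminus\{z_1\}$ as $R$. It satisfies both $z_2=z_3$ and $z_2=z_4$. By (T1) it has no type, so it is $\{\mathbf 0\}$. Hence $y$ is false throughout $R$ as well, and $R=\{\mathbf 0\}$.

(2) An assignment that violates $z_a=z_b$ with $a,b\ne i$ makes some variable of $Z_i$ true, so it is visible in the address at $i$. As $R$ violates all these equations, so does $R'$. Thus the type of $R'$ contains $i$.

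In a set whose type contains $i$, the only member that makes all of $Z_i$ false is $\mathbf 0$, by (T1) and (T2). So its projection to $H\setminus\{z_i\}$ is its address at $i$ together with the all-false assignment. Hence $R$ and $R'$ have the same projection to this face, and the claim applies. ∎

*Proof of Lemma 5.* Fix $\{i,j\}$. There are $2^k$ assignments over $H$ with $z_i=z_j$, and four of them make all of $z_1,\dots,z_r$ false. Let $U$ be the set of the other $2^k-4$. Let $R$ consist of $\mathbf 0$ and a uniformly random subset of $U$. There are $N_k/16$ outcomes, and each satisfies (T2) and the equation $z_i=z_j$.

For every other pair $\{a,b\}$, exactly $2^{k-1}$ members of $U$ have $z_a\ne z_b$. So (T1) fails with probability at most $r^2\,2^{-2^{k-1}}$.

The set $U$ splits into $m:=2^{k-1}-2$ pairs of assignments that differ only in $y$. Hence $|R[H\setminus\{y\}]|=1+B$, where $B$ is binomial with parameters $m$ and $3/4$. With $\omega$ the primitive $r$-th root of unity of argument $2\pi/r$, we have for every residue $c$

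$$\Pr[B\equiv c \ (\mathrm{mod}\ r)]=\frac1r\sum_{l=0}^{r-1}\omega^{-lc}\Bigl(\frac14+\frac34\,\omega^l\Bigr)^m .$$

For $0<l<r$ we have $\sin(\pi l/r)\ge2/r$, and therefore

$$\Bigl|\frac14+\frac34\,\omega^l\Bigr|^2=1-\frac34\sin^2\frac{\pi l}{r}\le1-\frac3{r^2}.$$

So (T3) holds with probability at least $1/r-\exp(-3m/(2r^2))$. Both error terms are $o(1/r)$. For large $k$, the set $R$ thus has type $\{i,j\}$ with probability at least $1/(2r)$. ∎

*Proof of Lemma 6.* Write $n:=n_k$, and take $k$ so large that $r\ge7$ and $n\ge r^2$. Distribute the variables evenly over the $r$ hosts. Each host receives at most $\lceil n/r\rceil\le2n/r$ variables, and hence at most $6n/r$ literal occurrences.

We now assign a host to each clause, one clause at a time. Let $\mathrm{load}(i,j)$ be the number of occurrences of variables with host $i$ in the clauses assigned to $j$ so far. Put $L:=36n/r^2$. For each $i$, at most $r/6$ indices $j$ have $\mathrm{load}(i,j)\ge L$.

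Let $C=\ell_1\vee\dots\vee\ell_s$ be the next clause, where $s\le3$, and let $i_1,\dots,i_s$ be the hosts of its variables. Since $r/2+3<r$, there is an index $j\notin\{i_1,\dots,i_s\}$ with $\mathrm{load}(i_l,j)<L$ for all $l$. Assign $C$ to $j$. All loads stay below $L+3$.

Introduce fresh variables $o_2,\dots,o_s$ with host $j$, and replace $C$ by the $s$ clauses

$$\ell_1\vee o_2\vee\dots\vee o_s,\qquad \neg o_l\vee\ell_l\quad(2\le l\le s).$$

This preserves satisfiability. The new clause that contains $\ell_l$ receives the pair $\{i_l,j\}$, which contains the hosts of all its variables.

In the end, the pair $\{i,j\}$ is used by $\mathrm{load}(i,j)+\mathrm{load}(j,i)$ clauses. Using $n\ge r^2$ and $k\le2r$, this number is at most

$$2(L+3)\le\frac{78n}{r^2}\le\frac{156\,N_k}{5000\,r}\le\frac{N_k}{32r}.\qquad∎$$

*Proof of Lemma 7.* We combine the usual naming of subformulas with the usual splitting of long rule heads. Consider a default $d=\frac{p:j}{c_1\mid\dots\mid c_s}$.

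For each node of the syntax trees of $p,c_1,\dots,c_s$, introduce a fresh *gate* variable. Add facts, each a clause with at most three literals, stating that the gate equals its connective applied to the gates of its children. At a leaf, the facts state that the gate equals the variable or constant there. Let $g_0,g_1,\dots,g_s$ be the gates at the roots of $p,c_1,\dots,c_s$.

Introduce fresh variables $v_1,\dots,v_s$. Replace $d$ by the *main default* $\frac{g_0:j}{v_1}$ and the *auxiliary defaults*

$$\frac{g_l:\top}{v_l}\ \ (l\le s),\qquad \frac{v_{l+1}:\top}{v_l}\ \ (l<s),\qquad \frac{v_l:\top}{g_l\mid v_{l+1}}\ \ (l<s),\qquad \frac{v_s:\top}{g_s}.$$

Doing this for all $d\in D$ yields $D^+$.

*Correctness.* Whether a pair $(K,K')$ satisfies the facts and the auxiliary defaults depends only on $K'$. If it does, we call $K'$ *regular*. By downward induction on $l$, a model set $K$ is regular exactly if all gates have their correct values in all members of $K$, and for every default and every $l$,

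$$K\models v_l\iff K[V]\models c_m\text{ for some }m\ge l.$$

Consequently, for regular $K$ and $K'$, the pair $(K,K')$ satisfies $D^+$ exactly if $(K[V],K'[V])$ satisfies $D$.

For a model set $M$ over $V$, let $M^+$ consist of all extensions of members of $M$ in which the gates are correct and $v_l$ is true whenever $M\models c_m$ for some $m\ge l$. The remaining variables $v_l$ are unconstrained. Then:

- $M^+$ is regular and $M^+[V]=M$;
- every regular $K$ is contained in $K[V]^+$;
- $M\subsetneq M'$ implies $M^+\subsetneq M'^+$, because a larger set entails no additional conclusions.

Let $K$ be stable for $D^+$. Then $K$ is regular, and $(M,M)$ satisfies $D$ for $M:=K[V]$. Since $K\subseteq M^+$ and $(K,M^+)$ satisfies $D^+$, we get $K=M^+$. A counter-witness $M'$ for $M$ would give the counter-witness $M'^+$ for $K$. So $M$ is stable.

Conversely, let $M$ be stable for $D$. Then $(M^+,M^+)$ satisfies $D^+$. Suppose that $K'\supseteq M^+$ and that $(M^+,K')$ satisfies $D^+$. Then $K'$ is regular and $(M,K'[V])$ satisfies $D$. Stability gives $K'[V]=M$, and so $K'\subseteq M^+$. Thus $M^+$ is stable.

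*Width.* For each $d$, form a path of the bags

$$\{g_0,v_1\},\ \{g_1,v_1,v_2\},\ \dots,\ \{g_{s-1},v_{s-1},v_s\},\ \{g_s,v_s\}.$$

For each gate, form a bag that holds the gate and its children. Arrange these bags like the syntax trees, and attach each tree to the bag of the path that contains its root gate.

Now add $\mathrm{Vars}(d)$ to all these bags, and attach the resulting tree to a bag containing $\mathrm{Vars}(d)$ in a TD of the primal graph of $D$ of width at most $k$. This gives a TD of the primal graph of $D^+$ with bags of size at most $k+3$. Every new default has at most three variables, all in one bag. Attaching one further bag of size at most four for each default gives a TD of $S(D^+)$ of width at most $k+2$. ∎

*Proof of Corollary 2.* For the upper bounds, let

$$D^*:=\Bigl\{\tfrac{p:\top}{\neg j\mid c} : \tfrac{p:j}{c}\in D\Bigr\}\cup\Bigl\{\tfrac{\top:\neg\ell}{\bot} : \ell\in Q\Bigr\}.$$

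A pair $(M,M')$ satisfies $D^*$ exactly if $M$ entails all literals of $Q$ and the set of formulas entailed by $M'$ is closed under $D$. So the consistent extensions of $D^*$ are the consistent minimal sets closed under $D$ that contain $Q$. The graph $S(D^*)$ arises from $S(D)$ by adding vertices of degree one. Lemma 1(3) and Theorem 1 apply.

For the lower bound, take the theory $D_{\mathrm{leg}}$ from Section 5, and let $Q:=\{\neg h : h\in H\}$. The stable model sets of $D_{\mathrm{leg}}$ are the inclusion-maximal legal sets. By the proof of Theorem 2, one of them entails $Q$ exactly if $F_0$ is satisfiable. By Lemma 7, the same holds for $D_{\mathrm{leg}}^+$, and all justifications in that theory are $\top$.

In $D_{\mathrm{leg}}^+$, replace every default $\frac{a:\top}{c\mid c'}$ by the ordinary default $\frac{a:\neg c'}{c}$. This leaves the semi-primal graph unchanged, so its treewidth is at most $k+2$. A pair $(M,M')$ satisfies $D_{\mathrm{leg}}^+$ exactly if the set of formulas entailed by $M'$ is closed under the new ordinary theory. Hence the consistent minimal closed sets of the new theory are the consistent extensions of $D_{\mathrm{leg}}^+$. The argument for Theorem 3(1) now excludes time $\mathrm{tow}(k'-3)\cdot\|D\|^{O(1)}$, where $k'$ is the treewidth of the new theory. ∎
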